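# A Short Stability Proof for Distributed MPC for Dynamic Cooperation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the stability theorem of Köhler, Müller, and Allgöwer for distributed model predictive control (MPC) with periodic artificial references. The setting is theirs: compact constraints, terminal ingredients, growth conditions on the costs, a descent condition on the cooperation objective, and exact optimization. The proof compares the optimal value with every artificial reference, reachable or not. Evaluating this comparison at three references yields asymptotic stability of the set of best achievable cooperative trajectories. Under quadratic cost bounds and a descent condition that is linear in the distance to this set, the same estimates give exponential stability and convergence to one periodic trajectory. Two examples show that, without additional conditions, the state need not converge to one trajectory and an output with direct feedthrough need not fulfil the task.

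## I. Introduction

Tasks such as synchronization and formation flight require several constrained systems to agree on a periodic motion that is not fixed in advance. Köhler, Müller, and Allgöwer [1] address such tasks by distributed model predictive control (MPC); see [2] for background on MPC. In their scheme, the agents jointly optimize their inputs and an artificial periodic reference. The objective penalizes the tracking error, the change of the reference, and its failure to solve the task. Their main result [1, Thm. 3] is asymptotic stability of the set of trajectories that solve the task as well as possible.

Stability proofs with artificial references go back to [3], [4]. They rest on the observation that a small move of a non-optimal reference gains more than it costs in tracking. For periodic references and quadratic costs, [5, Thm. 8] turns this into exponential stability by a case distinction with two candidate solutions. In [6, Prop. 2] and [7, Lem. 2], the stage cost is shown to bound the distance of the reference from the optimal one. The shortest related proof known to us is that of [7], which is restricted to equilibria, a unique optimal reference, and quadratic bounds.

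In [1], [5], and [7], the moved reference must be feasible. Hence, the move and the tracking error have to be made small together. In [1], this is done within a proof by contradiction. The value function is then summed over a period, two further lemmas bound this sum from above and below, and a Lyapunov theorem is applied. Exponential stability requires a separate argument in an appendix.

We remove the feasibility requirement. A bounded value function with a local upper bound also has a global one. This device is standard for a fixed reference, cf. [2, Prop. 2.16] and [8, Sec. III]. We apply it to the jointly optimized value and to all references at once, including those that cannot be reached within the horizon. The shifted candidate, the local tracking bound, and the small move of the reference are taken from the works above. Our contributions are the following:

- A direct proof of asymptotic stability under the assumptions of [1], including three conventions that [1] uses tacitly. It needs no contradiction argument, no value function summed over a period, and no Lyapunov theorem, and it gives an explicit $\mathcal{KL}$ bound.
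- A proof in a few lines of the exponential stability result [1, Thm. 4], together with convergence to a single periodic trajectory under the conditions of that result.
- Two examples that delimit the closing sentence of [1, Thm. 3], on convergence to a unique trajectory and of the outputs. We prove the limits by which the proof in [1] explains this sentence. Read literally, however, the sentence is false under the stated assumptions, and we give sufficient conditions for both of its parts.

The performance bounds of [1] are not considered.

### A. Notation

We write $\mathbb I_{a:b}$ for the integers from $a$ to $b$, $\|\cdot\|$ for the Euclidean norm, and $\mathcal B_\eta(x)$ for the closed ball of radius $\eta$ around $x$. For a $T$-periodic sequence $z$, let $|z|=\sum_{\tau=0}^{T-1}\|z(\tau)\|$, and let $|z|_{\mathcal A}$ be the distance to a set $\mathcal A$ in this norm. The shift $Sz=z(\cdot+1)$ is an isometry, and $S^T$ is the identity. For the classes $\mathcal K_\infty$ and $\mathcal{KL}$, see [9]. Symbols without an agent index are stacked over all agents. Assumptions are numbered as in [1], whose $y_T$ and $y_T^{\mathrm{pr}}$ are called $z$ and $p$ here. Requirements of [1] that we do not use are left out.

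## II. Multi-agent system and cooperative task

Consider agents $i\in\mathbb I_{1:m}$ with

$$x_i(t+1)=f_i(x_i(t),u_i(t)),\qquad y_i(t)=h_i(x_i(t),u_i(t)),\tag{1}$$

where $f_i$ and $h_i$ are continuous. Each agent must satisfy $(x_i,u_i)\in Z_i$ with $Z_i$ compact. An input sequence that achieves this is called *admissible*, and we set $Z=\prod_iZ_i$. Agent $i$ and its neighbours $\mathcal N_i$ must also satisfy the coupling constraint $(x_i,x_{\mathcal N_i})\in\mathcal C_i$.

Let $\mathcal Z_{T,i}$ be a set of $T$-periodic solutions $r_i=(x_i^{\mathrm r},u_i^{\mathrm r})$ of (1) with values in the interior of $Z_i$. Let $\mathcal Y_T$ be a nonempty set of *cooperation outputs*. Each $z\in\mathcal Y_T$ has the form $z(\tau)=h(r(\tau))$ for a *reference* $r\in\prod_i\mathcal Z_{T,i}$ that satisfies the coupling constraints with fixed margins $\eta_i>0$:

$$\mathcal B_{\eta_i}\big((x_i^{\mathrm r}(\tau),x_{\mathcal N_i}^{\mathrm r}(\tau))\big)\subseteq\mathcal C_i\quad\text{for all }i,\tau.\tag{2}$$

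**Assumption 1.** The sets $\mathcal Z_{T,i}$ and $\mathcal Y_T$ are compact.

**Assumption 2.** The reference of $z\in\mathcal Y_T$ is unique and is a Lipschitz continuous function of $z$.

The task is described by a continuous function $W^{\mathrm c}:\mathcal Y_T\to\mathbb R_{\ge0}$ with $W^{\mathrm c}(Sz)=W^{\mathrm c}(z)$. Its best achievable solutions form the nonempty compact set $\mathcal Y_T^W=\operatorname{argmin}_{z\in\mathcal Y_T}W^{\mathrm c}(z)$.

## III. Ingredients for tracking

Agent $i$ has a stage cost $\ell_i(x_i,u_i,r_i(\tau))$. Its minimum over all $u_i$ with $(x_i,u_i)\in Z_i$ is denoted by $\ell_i'(x_i,r_i(\tau))$. The following conditions hold uniformly in $r_i\in\mathcal Z_{T,i}$ and $\tau$.

**Assumption 3.** There are $\alpha_{\mathrm{lb}}^{\ell_i},\alpha_{\mathrm{ub}}^{\ell_i}\in\mathcal K_\infty$ such that, for $(x_i,u_i)\in Z_i$,

$$\alpha_{\mathrm{lb}}^{\ell_i}(\|x_i-x_i^{\mathrm r}(\tau)\|)\le\ell_i'(x_i,r_i(\tau))\le\alpha_{\mathrm{ub}}^{\ell_i}(\|x_i-x_i^{\mathrm r}(\tau)\|).$$

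**Assumption 4.** There are terminal sets $\mathcal X_i^{\mathrm f}$, terminal costs $V_i^{\mathrm f}\ge0$, terminal controllers $k_i^{\mathrm f}$, and constants $c_i^{\mathrm b}\ge0$, $c_i^{\mathrm f}>0$ with the following properties.

a) Let $x_i\in\mathcal X_i^{\mathrm f}(r_i(\tau))$, $u_i=k_i^{\mathrm f}(x_i,r_i(\tau))$, and $x_i^+=f_i(x_i,u_i)$. Then $(x_i,u_i)\in Z_i$, $x_i^+\in\mathcal X_i^{\mathrm f}(r_i(\tau+1))$, and

$$\ell_i(x_i,u_i,r_i(\tau))+V_i^{\mathrm f}(x_i^+,r_i(\tau+1))\le V_i^{\mathrm f}(x_i,r_i(\tau)).\tag{3}$$

b) The set $\mathcal X_i^{\mathrm f}(r_i(\tau))$ contains $\mathcal B_{c_i^{\mathrm b}}(x_i^{\mathrm r}(\tau))$, and all its elements $x_i$ satisfy

$$V_i^{\mathrm f}(x_i,r_i(\tau))\le c_i^{\mathrm f}\,\ell_i'(x_i,r_i(\tau)).\tag{4}$$

c) If $c_i^{\mathrm b}=0$, there are $\varepsilon_i^{\mathrm f}>0$ and $N_i^{\mathrm f}\in\mathbb N$ as follows. Whenever $\ell_i'(x_i,r_i(0))\le\varepsilon_i^{\mathrm f}$, some input sequence $u_i^{\mathrm f}$ steers $x_i$ to $x_i^{\mathrm r}(N_i^{\mathrm f})$ in $N_i^{\mathrm f}$ steps, with summed stage cost at most $c_i^{\mathrm f}\ell_i'(x_i,r_i(0))$.

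**Assumption 5.** If $r$ satisfies (2) and $x_i\in\mathcal X_i^{\mathrm f}(r_i(\tau))$ for all $i$, then $x$ satisfies the coupling constraints.

## IV. Stability of distributed MPC for cooperation

### A. MPC scheme

Fix a horizon $N\ge1$. For a state $x$, an input sequence $v$ with predicted states $x_v(k)$, and $z\in\mathcal Y_T$ with reference $r$, the tracking cost is

$$J^{\mathrm{tr}}(x,v,z)=\sum_{i=1}^m\Big(\sum_{k=0}^{N-1}\ell_i(x_{i,v}(k),v_i(k),r_i(k))+V_i^{\mathrm f}(x_{i,v}(N),r_i(N))\Big).$$

A function $V^\Delta=\sum_iV_i^\Delta$ penalizes changes of the cooperation output. Both $V^\Delta$ and $W^{\mathrm c}$ carry a weight $\lambda=\lambda(N)$.

**Assumption 6.** The weight satisfies $\lambda\ge1$.

Set $D=\lambda V^\Delta$ and $W=\lambda(W^{\mathrm c}-\min W^{\mathrm c})$. Subtracting the minimum does not affect the minimizers, and $W\ge0$ vanishes exactly on $\mathcal Y_T^W$. At time $t$, the agents solve

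$$V(t)=\min_{v,\;z\in\mathcal Y_T}\;J^{\mathrm{tr}}(x(t),v,z)+D_t(z)+W(z).\tag{5}$$

Here, $v$ must be admissible, $x_v(k)$ must satisfy the coupling constraints for $k\in\mathbb I_{0:N}$, and $x_{i,v}(N)\in\mathcal X_i^{\mathrm f}(r_i(N))$ for all $i$.

Let $(v_t,z_t)$ be any minimizer. The agents apply $u(t)=v_t(0)$ and store $p_{t+1}=Sz_t$. The penalty in (5) is $D_t(z)=D(z,p_t)$ for $t\ge1$, whereas $D_0=0$ and $p_0$ is arbitrary. The states for which (5) is feasible form the set $\mathcal X_N$.

Throughout, we adopt three conventions that [1] uses without listing them.

- **(C1)** The minima above are attained, and $\ell_i$ is bounded on $Z_i\times Z_i$, as any continuous stage cost is. Boundedness enters [1, Lem. 2] through [2, Prop. 2.16]. We need it only for uniformity, see Remark 2.
- **(C2)** The sets $\mathcal Z_{T,i}$ and $\mathcal Y_T$ are invariant under $S$, as in the proof of [1, Thm. 1].
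- **(C3)** If $c_i^{\mathrm b}=0$, then $N\ge N_i^{\mathrm f}$ and $u_i^{\mathrm f}$ is admissible, as needed for [1, Lem. 1], cf. [5, Prop. 4].

### B. Conditions for cooperation

The remaining assumptions share one exponent $\omega>1$.

**Assumption 7.** There are $c_\psi>0$ and a continuous $\psi:\mathcal Y_T\to\mathbb R_{\ge0}$, vanishing exactly on $\mathcal Y_T^W$, such that for all $z\in\mathcal Y_T$ and $\theta\in[0,1]$ some $\hat z\in\mathcal Y_T$ satisfies

$$|\hat z-z|\le\theta c_\psi\psi(z),\qquad W^{\mathrm c}(\hat z)\le W^{\mathrm c}(z)-\theta\psi(z)^\omega.\tag{6}$$

**Assumption 8.** There are $c_1^{\ell_i},c_2^{\ell_i}>0$ such that, for the references $r,\hat r$ of any $z,\hat z\in\mathcal Y_T$, all $(x_i,u_i)\in Z_i$, and all $\tau$,

$$\ell_i(x_i,u_i,\hat r_i(\tau))\le c_1^{\ell_i}\ell_i(x_i,u_i,r_i(\tau))+c_2^{\ell_i}|\hat r_i-r_i|^\omega.$$

**Assumption 9.** There are $c^\Delta>0$ and $\alpha_{\mathrm{lb}}^\Delta,\alpha_{\mathrm{ub}}^\Delta\in\mathcal K_\infty$ such that, for all $z,\hat z,p\in\mathcal Y_T$,

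$$\alpha_{\mathrm{lb}}^\Delta(|z-p|)\le V^\Delta(z,p)\le\alpha_{\mathrm{ub}}^\Delta(|z-p|),\qquad V^\Delta(\hat z,p)\le2V^\Delta(z,p)+c^\Delta|\hat z-z|^\omega.$$

We use these conditions in stacked form. For $z$ with reference $r$, let

$$g(z)=x^{\mathrm r}(0),\qquad\ell(x,u,z)=\sum_i\ell_i(x_i,u_i,r_i(0)),\qquad\ell'(x,z)=\sum_i\ell_i'(x_i,r_i(0)).$$

By (C2) and uniqueness, $S^kz$ has the reference $S^kr$, so $x^{\mathrm r}(k)=g(S^kz)$. Assumptions 2, 3, 8, and 9 provide $L,c\ge1$ and $\alpha_1,\alpha_2\in\mathcal K_\infty$ such that, for $(x,u)\in Z$ and $z,\hat z,p\in\mathcal Y_T$,

$$\|g(\hat z)-g(z)\|\le L|\hat z-z|,\tag{7a}$$

$$\alpha_1(\|x-g(z)\|)\le\ell'(x,z)\le\alpha_2(\|x-g(z)\|),\tag{7b}$$

$$\alpha_1(|z-p|)\le D(z,p)\le\alpha_2(|z-p|),\tag{7c}$$

$$\ell(x,u,\hat z)\le c\,\ell(x,u,z)+c|\hat z-z|^\omega,\tag{7d}$$

$$D(\hat z,p)\le c\,D(z,p)+c|\hat z-z|^\omega.\tag{7e}$$

One may take $\alpha_1(a)=\min\{\alpha_{\mathrm{lb}}^\Delta(a),\min_i\alpha_{\mathrm{lb}}^{\ell_i}(a/\sqrt m)\}$ and $\alpha_2=\lambda\alpha_{\mathrm{ub}}^\Delta+\sum_i\alpha_{\mathrm{ub}}^{\ell_i}$. Moreover,

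$$\alpha_\psi(|z|_{\mathcal Y_T^W})\le\psi(z)\tag{7f}$$

holds with $\alpha_\psi(a)=\frac{a}{1+a}\min_{z\in\mathcal Y_T}\big(\psi(z)+\max\{0,a-|z|_{\mathcal Y_T^W}\}\big)$. Since $\mathcal Y_T$ is compact, this minimum is continuous, nondecreasing, and unbounded in $a$, and positive for $a>0$. Hence, $\alpha_\psi\in\mathcal K_\infty$.

### C. Asymptotic stability

The extended closed-loop state and the target set of [1] are

$$\xi_T(t)=\big(x(t+k),p_{t+k}\big)_{k=0}^{T-1},\qquad\Xi_T^W=\Big\{\big(g(S^kz),S^kz\big)_{k=0}^{T-1}\;\Big|\;z\in\mathcal Y_T^W\Big\},$$

where we have used Assumption 2 to express the reference by its output. As the choice of norm does not affect stability, we measure their distance by

$$d(t)=\min_{z\in\mathcal Y_T^W}\sum_{k=0}^{T-1}\Big(\|x(t+k)-g(S^kz)\|+|p_{t+k}-S^kz|\Big).\tag{8}$$

We need one lemma. It does not require $z$ to be part of a feasible solution of (5).

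**Lemma 1.** Let Assumptions 1–9 hold. There is $K\ge1$ such that, whenever $x(t)\in\mathcal X_N$,

$$V(t)\le K\ell'(x(t),z)+D_t(z)+W(z)\qquad\text{for all }z\in\mathcal Y_T.\tag{9}$$

*Proof.* Let $c^{\mathrm f}=\max_ic_i^{\mathrm f}$. Choose $\varepsilon>0$ such that $c^{\mathrm f}\varepsilon\le\alpha_1(\min_i\eta_i)$, $\varepsilon\le\alpha_{\mathrm{lb}}^{\ell_i}(c_i^{\mathrm b})$ if $c_i^{\mathrm b}>0$, and $\varepsilon\le\varepsilon_i^{\mathrm f}$ if $c_i^{\mathrm b}=0$. By (C1), (4), (7c), and compactness, the cost of every feasible solution of (5) is at most a constant $\bar V$. Set $K=\max\{1,c^{\mathrm f},\bar V/\varepsilon\}$.

If $\ell'(x(t),z)>\varepsilon$, then $V(t)\le\bar V\le K\ell'(x(t),z)$, and (9) holds.

Otherwise, we build an input $v$ for $z$. An agent with $c_i^{\mathrm b}>0$ is in its terminal set by Assumption 3, and applies $k_i^{\mathrm f}$ throughout. Any other agent applies $u_i^{\mathrm f}$, which brings it onto its reference, where $V_i^{\mathrm f}=0$ by (4), and then applies $k_i^{\mathrm f}$. This input is admissible and meets the terminal constraints. Summing (3) and using Assumption 4 b), c) gives

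$$J^{\mathrm{tr}}(x(t),v,z)\le c^{\mathrm f}\ell'(x(t),z)\le\alpha_1(\min\nolimits_i\eta_i).$$

By (7b), $\|x_v(k)-g(S^kz)\|\le\min_i\eta_i$ for $k<N$. Thus, the coupling constraints hold for $k<N$ by (2), and for $k=N$ by Assumption 5. So $(v,z)$ is feasible, and its cost yields (9). ∎

**Theorem 1.** Let Assumptions 1–9 hold with the same $\omega>1$, together with (C1)–(C3). Then $\Xi_T^W$ is asymptotically stable for the extended closed loop. More precisely, there is $\beta\in\mathcal{KL}$ such that the following holds for every $x(0)\in\mathcal X_N$ and every choice of minimizers.

a) Problem (5) stays feasible, all constraints are satisfied, and

$$d(t)\le\beta(d(s),t-s)\qquad\text{for all }0\le s\le t.\tag{10}$$

b) As $t\to\infty$,

$$|z_t|_{\mathcal Y_T^W}\to0,\qquad|z_{t+1}-Sz_t|\to0,\qquad\|x(t)-g(z_t)\|\to0.\tag{11}$$

c) Suppose in addition that, for each agent, either $h_i$ does not depend on $u_i$, or $\ell_i(x_i,u_i,r_i(\tau))$ is bounded below by a $\mathcal K_\infty$-function of $\|u_i-u_i^{\mathrm r}(\tau)\|$. Then the distance from $(y(t),\dots,y(t+T-1))$ to $\mathcal Y_T^W$ tends to zero.

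*Proof.* Define $e(t)=\ell(x(t),u(t),z_t)+D_t(z_t)\ge0$.

*Step 1: $V$ decreases by $e$.* Drop the first element of $v_t$, append the terminal controllers, and choose the cooperation output $Sz_t$. By (C2) and Assumptions 4 a) and 5, this candidate is feasible at time $t+1$. By induction, (5) stays feasible and the constraints hold. Since $D_{t+1}(Sz_t)=0$ and $W(Sz_t)=W(z_t)$, inequality (3) gives

$$0\le V(t+1)\le V(t)-e(t).\tag{12}$$

*Step 2: $e$ bounds $V$.* Insert $\ell'(x(t),z)\le\ell(x(t),u(t),z)$ into (9) and apply (7d) and (7e). With $C=2Kc$, we obtain

$$W(z_t)\le V(t)\le Ce(t)+C|z-z_t|^\omega+W(z)\qquad\text{for all }z\in\mathcal Y_T.\tag{13}$$

Fix $\theta\in(0,1]$ with $Cc_\psi^\omega\theta^{\omega-1}\le\frac12$, and let $z$ be the point that (6) provides for $z_t$. Then $C|z-z_t|^\omega\le\frac\theta2\psi(z_t)^\omega$ and, as $\lambda\ge1$, $W(z)\le W(z_t)-\theta\psi(z_t)^\omega$. So (13) yields

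$$\theta\,\psi(z_t)^\omega\le2Ce(t).\tag{14}$$

Define $\sigma\in\mathcal K_\infty$ by $\sigma(a)=\max\{\alpha_1^{-1}(a),\alpha_\psi^{-1}((2Ca/\theta)^{1/\omega})\}$. By (14), (7f), (7b), and (7c),

$$|z_t|_{\mathcal Y_T^W}\le\sigma(e(t)),\qquad\|x(t)-g(z_t)\|\le\sigma(e(t)),\qquad|z_t-p_t|\le\sigma(e(t)),\tag{15}$$

where the last bound is for $t\ge1$. Next, let $\bar z_t\in\mathcal Y_T^W$ be closest to $z_t$. Choosing $z=\bar z_t$ in (13) gives

$$V(t)\le\rho(e(t)),\qquad\rho(a)=Ca+C\sigma(a)^\omega.\tag{16}$$

By (12), $e(s)+\dots+e(t)\le V(s)$, so $e(k)\le V(s)/(t-s+1)$ for some $k\in\mathbb I_{s:t}$. Since $V(t)\le V(k)\le\rho(e(k))$,

$$V(t)\le\rho\Big(\frac{V(s)}{t-s+1}\Big).\tag{17}$$

*Step 3: $V$ and $d$ bound each other.* Choose $z$ in (9) as a minimizer in (8). Then $W(z)=0$, and (7b) and (7c) give

$$V(t)\le(K+1)\,\alpha_2(d(t)).\tag{18}$$

Conversely, let $t\ge1$ and $\delta=\sigma(V(t))$. By (12), the three errors in (15) are at most $\delta$ from time $t$ on. Since $p_{t+k+1}=Sz_{t+k}$ and $S$ is an isometry, induction on $k\ge0$ shows

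$$|z_{t+k}-S^k\bar z_t|\le(k+1)\delta.\tag{19}$$

By (15), (19), and (7a), each summand in (8) with $z=\bar z_t$ is at most $(\delta+LT\delta)+(\delta+T\delta)$. Therefore,

$$d(t)\le c_T\,\sigma(V(t)),\qquad c_T=T\big(2+(L+1)T\big).\tag{20}$$

Combining (20), (17), and (18) proves (10) with

$$\beta(a,n)=c_T\,\sigma\Big(\rho\Big(\frac{(K+1)\alpha_2(a)}{n+1}\Big)\Big)+\frac a{n+1},$$

where the last term covers $s=t=0$. This is a).

Claim b) follows from (15), because $e(t)\le V(t)\to0$. In c), $e(t)\to0$ makes the arguments on which $h_i$ depends approach their reference values. Uniform continuity on compact sets gives $y(t)-z_t(0)\to0$. With (19), $y(t+k)-\bar z_t(k)\to0$ for each $k\in\mathbb I_{0:T-1}$. ∎

Part a) contains [1, Thm. 1] and the stability assertion of [1, Thm. 3]. The first two limits in (11) are those by which the proof of [1, Thm. 3] explains convergence to a unique solution, with the shift placed as in the definition of $p_{t+1}$. The estimate of [1, Thm. 2] corresponds to (14).

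**Remark 1.** The minimum over $z$ of $W(z)+C|z-z_t|^\omega$ is a Moreau envelope of $W$, cf. [10] for $\omega=2$. By (13), the gap between $W$ and this envelope at $z_t$ is at most $Ce(t)$. The only role of Assumption 7 is to bound this gap from below outside $\mathcal Y_T^W$.

**Remark 2.** Boundedness of $\ell_i$ only makes $\beta$ the same on all of $\mathcal X_N$. Without it, fix any $\bar V\ge c^{\mathrm f}\varepsilon$ and consider the solutions with $V(0)\le\bar V$. Step 1 gives $V(t)\le\bar V$, so the proofs apply to them unchanged. Every solution is covered by some $\bar V$. By the second case in the proof of Lemma 1, all solutions with $\alpha_2(d(0))\le\varepsilon$ are covered by $\bar V=c^{\mathrm f}\varepsilon$. Hence, $\Xi_T^W$ is still stable and attracts every solution starting in $\mathcal X_N$.

### D. Exponential stability

No new estimate is needed for quadratic bounds.

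**Theorem 2.** Let the hypotheses of Theorem 1 hold with $\omega=2$. Suppose that the comparison functions in Assumptions 3 and 9 are quadratic, and that $\psi(z)\ge a_\psi|z|_{\mathcal Y_T^W}$ for some $a_\psi>0$. Then there are $M\ge1$ and $q\in(0,1)$ such that every solution with $x(0)\in\mathcal X_N$ satisfies

$$d(t)\le Mq^{t-s}d(s)\qquad\text{for all }0\le s\le t.$$

Moreover, for each such solution there is $z^*\in\mathcal Y_T^W$ with $\|x(t)-g(S^tz^*)\|\to0$.

*Proof.* We can take $\alpha_1,\alpha_2$ quadratic and $\alpha_\psi$ linear. Then $\sigma(a)=b\sqrt a$ and $\rho(a)=\gamma a$ with $b>0$ and $\gamma>1$. By (12) and (16), $V(t+1)\le q^2V(t)$ with $q^2=1-1/\gamma$. The first claim follows from (18) and (20).

By (15), for $t\ge1$,

$$|S^{-t}z_t-S^{-(t-1)}z_{t-1}|=|z_t-p_t|\le b\sqrt{V(0)}\,q^t.$$

So $S^{-t}z_t$ converges to some $z^*$. Since $\mathcal Y_T^W$ is closed and invariant under $S$, (11) gives $z^*\in\mathcal Y_T^W$. The second claim follows from (11) and (7a). ∎

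This contains [1, Thm. 4]. The quadratic bounds on $W^{\mathrm c}$ assumed there are not needed.

## V. Examples

We now show that the hypotheses of [1, Thm. 3] imply neither a single limit trajectory nor the conclusion of Theorem 1 c). Both examples have $T=N=\lambda=1$, no coupling constraints, $V^\Delta(z,p)=\|z-p\|^2$, and terminal equality constraints with $V_i^{\mathrm f}=0$ and $N_i^{\mathrm f}=c_i^{\mathrm f}=1$. They also meet the requirements of [1] that we left out above.

### A. The state need not converge

Descent methods can approach a set of minimizers without converging, cf. [11]. The same can happen here. Take two neighbouring scalar agents with $x_i(t+1)=u_i(t)$, $y_i=x_i$, and $Z_i=[-2,2]^2$, whose references are the equilibria in $[-1,1]$. Let

$$\mathcal Y_T=\{(a,\sin\ln a)\mid0<a\le1\}\cup\big(\{0\}\times[-1,1]\big),$$

$$\ell(x,u,z)=\|x-z\|^2+\|u-z\|^2,\qquad W^{\mathrm c}(a,b)=a^2/4.$$

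The set $\mathcal Y_T$ is compact, and $W^{\mathrm c}$ is a quarter of the squared distance to $\mathcal Y_T^W=\{0\}\times[-1,1]$. Assumptions 1–6, 8, and 9 hold with $\omega=2$ and $k_i^{\mathrm f}=u_i^{\mathrm f}=u_i^{\mathrm r}$.

Assumption 7 holds with $\psi=W^{\mathrm c}$ and $c_\psi=\sqrt2$. On $\mathcal Y_T^W$, take $\hat z=z$. For $z=(a,\sin\ln a)$, set $\nu=\theta\psi(z)\le\frac14$ and replace $a$ by $a\exp(-\nu)$. Each coordinate moves by at most $\nu$, and $W^{\mathrm c}$ decreases by

$$\psi(z)\big(1-\exp(-2\nu)\big)\ge\psi(z)\,\nu=\theta\psi(z)^2.$$

Start at $x(0)=(1,0)\in\mathcal Y_T$. The terminal constraint forces $u(t)=z_t$, so $x(t+1)=z_t=p_{t+1}$. Comparing the minimizer with the candidate $z=x(t)$ gives

$$\|x(t+1)-x(t)\|^2+x_1(t+1)^2/4\le x_1(t)^2/4.$$

Hence, $x_1(t)/2\le x_1(t+1)\le x_1(t)$, and $x_1(t)\to0$ by Theorem 1. So $\ln x_1(t)$ decreases to $-\infty$ in steps of at most $\ln2$. The intervals on which the sine is at least $\frac12$, or at most $-\frac12$, have length $2\pi/3>\ln2$. Therefore, $x_2(t)=\sin\ln x_1(t)$ is at least $\frac12$ infinitely often and at most $-\frac12$ infinitely often. Neither the state nor the output converges, whichever minimizers are chosen.

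### B. An output with feedthrough need not fulfil the task

Take one agent with a scalar state, an input $u=(u_a,u_b)$, $Z=[-2,2]^3$, and

$$x(t+1)=u_a(t),\qquad y=x+u_b,\qquad\ell=x^2+(u_b-1)^2.$$

Let the origin be the only reference, so that $\mathcal Y_T=\mathcal Y_T^W=\{0\}$ and $W^{\mathrm c}=\psi=0$. Then $\ell'=x^2$, and Assumptions 1–9 hold with $k^{\mathrm f}=u^{\mathrm f}=(0,1)$. The unique optimal input is $(0,1)$. For all $t\ge1$, the state equals its reference, but $y(t)=1\notin\mathcal Y_T^W$.

## VI. Conclusion

Under the assumptions and conventions of [1], asymptotic stability follows from the usual decrease of the optimal value and one comparison inequality that holds for every cooperation output. The inequality is evaluated at a slightly better cooperation output, at the closest optimal one, and at the one that realizes the distance to the target set. Under the conditions of Theorem 2, the same estimates give exponential stability and a single limit trajectory. In general, the closed loop approaches the target set but may keep moving along it.

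## References

[1] M. Köhler, M. A. Müller, and F. Allgöwer, "Distributed model predictive control for dynamic cooperation of multi-agent systems," arXiv:2504.00225, 2025.

[2] J. B. Rawlings, D. Q. Mayne, and M. M. Diehl, *Model Predictive Control: Theory, Computation, and Design*, 2nd ed. Nob Hill Publishing, 2020.

[3] D. Limon, I. Alvarado, T. Alamo, and E. F. Camacho, "MPC for tracking piecewise constant references for constrained linear systems," *Automatica*, vol. 44, no. 9, 2008.

[4] D. Limon, A. Ferramosca, I. Alvarado, and T. Alamo, "Nonlinear MPC for tracking piece-wise constant reference signals," *IEEE Trans. Autom. Control*, vol. 63, no. 11, 2018.

[5] J. Köhler, M. A. Müller, and F. Allgöwer, "A nonlinear tracking model predictive control scheme for dynamic target signals," *Automatica*, vol. 118, 2020, arXiv:1911.03304.

[6] R. Soloperto, J. Köhler, and F. Allgöwer, "A nonlinear MPC scheme for output tracking without terminal ingredients," *IEEE Trans. Autom. Control*, vol. 68, no. 4, 2023.

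[7] M. Köhler, L. Krügel, L. Grüne, M. A. Müller, and F. Allgöwer, "Transient performance of MPC for tracking," *IEEE Control Syst. Lett.*, vol. 7, 2023, arXiv:2303.10006.

[8] N. Ehmann, M. Köhler, and F. Allgöwer, "Transient performance of MPC for tracking without terminal constraints," arXiv:2506.10589, 2025.

[9] C. M. Kellett, "A compendium of comparison function results," *Math. Control Signals Syst.*, vol. 26, no. 3, 2014.

[10] J.-J. Moreau, "Proximité et dualité dans un espace hilbertien," *Bull. Soc. Math. France*, vol. 93, 1965.

[11] P.-A. Absil, R. Mahony, and B. Andrews, "Convergence of the iterates of descent methods for analytic cost functions," *SIAM J. Optim.*, vol. 16, no. 2, 2005.
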